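# A BOUND ON THE NUMBER OF DEGENERATE CANDECOMP/PARAFAC COMPONENTS UNDER A ROBUST KRUSKAL CONDITION

Claude

*Autonomous unpublished manuscript*

Ten Berge, Kiers and de Leeuw proved that the Candecomp/Parafac loss need not have a minimum. It is shown here that the resulting damage is at most proportional to the misfit. Let a three-way array consist of $n$ components that satisfy a robust form of Kruskal's uniqueness condition. Then every sum of $r\ge n$ components, however large or collinear, approximates the true components one by one, apart from a number of exceptions. That number is at most a constant times the sum of $r-n$ and the squared distance between the two arrays, measured in units of the weakest component. The constant depends only on the conditioning of the true components and on the relative surplus in Kruskal's condition. When two modes have full column rank and the components are of comparable size, the dependence on the surplus disappears below a threshold, which is sharp up to a logarithm for fixed conditioning. Bounds on the divergence and the asymmetry of least squares solutions follow.

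Key words: degenerate Parafac solutions, Kruskal's condition, overfactoring, Hoffman–Wielandt inequality, Erdős–Ko–Rado theorem.

Candecomp/Parafac (CP), due to Carroll and Chang (1970) and Harshman (1970), approximates a three-way array $A$ by a sum $T$ of $r$ components $t_j=v_j^1\otimes v_j^2\otimes v_j^3$. The loss is the sum of squares

$$f=\|A-T\|^2,\qquad T=t_1+\dots+t_r. \tag{1}$$

Ten Berge, Kiers and de Leeuw (1988) proved that $f$ has no minimum when $r=2$ and $A$ is the real array of Kruskal, Harshman and Lundy (the KHL array), with slabs

$$\begin{pmatrix}1&0\\0&-1\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}0&1\\1&0\end{pmatrix}. \tag{2}$$

Such failures occur on sets of positive volume (de Silva & Lim, 2008), and they force components to grow without bound (Krijnen, Dijkstra, & Stegeman, 2008). This raises the question of how much of a degenerate solution can be trusted. If the data are a CP model plus noise, can a small proportion of noise ruin all components, or only a small proportion of them?

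Without noise, Kruskal (1977) gave a condition under which the components are unique. Lovitz and Petrov (2023) extended his theorem, in part to exact decompositions with extra components. Blomenhofer and Lovitz (2026) showed that his condition also determines the border rank. For small noise there are condition numbers (Breiding & Vannieuwenhoven, 2018) and neighborhoods in which the minimum exists (Evert & De Lathauwer, 2022). Auddy and Yuan (2023) compared two decompositions that are both nearly orthogonal. The closest predecessor of the present work is the robust Kruskal theorem of Bhaskara, Charikar and Vijayaraghavan (2014). It requires bounded fitted components, no extra components, and an error below an inverse polynomial in the rank. None of these results counts the components that are lost once the noise is large enough to cause degeneracy.

The main purpose of this paper is to provide such a count. Let the true array, real or complex, be

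$$Z=z_1+\dots+z_n,\qquad z_i=\lambda_i\,u_i^1\otimes u_i^2\otimes u_i^3,$$

where $\lambda_i>0$ and the $u_i^\nu$ are unit vectors, forming the columns of $U_\nu$. We assume throughout that, for some $\tau\ge1$ and integers $k_1,k_2,k_3\le n$,

$$\|a\|/\tau\le\|U_\nu a\|\le\tau\|a\|\quad\text{if $a$ has at most $k_\nu$ nonzero elements}, \tag{3}$$

$$\kappa\equiv k_1+k_2+k_3-2n\ge2. \tag{4}$$

Every decomposition that meets Kruskal's condition satisfies (3) and (4) for some $\tau$. Put $\Gamma=2\tau n/\kappa$. It will be shown that, for every $T$ with $r\ge n$ components and every $0<\theta\le\min\lambda_i$, the fitted components can be numbered so that

$$\sum_{i=1}^n\min\{\theta^2,\|z_i-t_i\|^2\}\le\Gamma^{c}\left(\|Z-T\|^2+(r-n)\theta^2\right), \tag{5}$$

where $c$ is an absolute constant. The value of $c$ will not be computed. The case $r<n$ is covered by adding zero components.

Nothing is assumed about the fitted components or the size of the error, and $n$ enters $\Gamma$ only through $n/\kappa$. For example, $\Gamma=2\tau$ when $k_1=k_2=k_3=n$. Thus (5) resembles the inequality of Hoffman and Wielandt (1953) for the eigenvalues of two normal matrices. That inequality, however, loses a factor $n$ when one matrix is arbitrary (Sun, 1996): erasing one nonzero element of a cyclic permutation matrix moves all eigenvalues to zero. By (5), this kind of collapse cannot happen to three-way arrays with bounded $\Gamma$.

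In addition, arrays with few slabs will be examined, where collapse does occur. Finally, (5) will be applied to least squares solutions, to the KHL array, and to the symmetry claim of Carroll and Chang.

## Subspaces Spanned by Fitted Components

Fitted components may be unbounded, but the orthogonal projectors onto the subspaces they span are not. The proof of (5) therefore works with these subspaces.

By rescaling we may take $\theta=1$, so that $\lambda_i\ge1$. Define

$$E=Z-T,\qquad d=r-n,\qquad\Delta=\|E\|^2+d.$$

We write $a\lesssim b$ if $a\le\Gamma^{c'}b$ for an absolute constant $c'$. Because $\kappa\le k_\nu\le n$, this notation absorbs absolute constants, $\tau$, and $n/\kappa$. Splitting the columns of $U_\nu$ into groups of at most $k_\nu$ shows that its largest singular value is at most $\Gamma$. Hence, for matrices $M_i$ in the two other modes,

$$\tau^{-2}\sum_{i\in S}\|M_i\|^2\le\Big\|\sum_{i\in S}u_i^\nu\otimes M_i\Big\|^2\le\Gamma^2\sum_{i\in S}\|M_i\|^2, \tag{6}$$

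where only the first inequality requires $|S|\le k_\nu$.

Let $h=\lceil\kappa/4\rceil$ and $\rho_\nu=n-k_\nu+h$. Then $2h\le\kappa$, $3h\le\kappa+1$ and $n/h\lesssim1$. For distinct modes $\mu,\nu,\xi$ it follows that

$$\rho_\nu\ge h,\qquad n-\rho_\nu=k_\nu-h\ge h,\qquad\rho_\mu+\rho_\nu\le k_\xi,\qquad\rho_1+\rho_2+\rho_3\le n+1. \tag{7}$$

All index sets below are subsets of $[n]=\{1,\dots,n\}$, and complements are taken in $[n]$. Let $\delta(u,V)$ be the distance from a vector $u$ to a subspace $V$, and define

$$V_\nu(J)=\operatorname{span}\{v_j^\nu: j\in J\text{ or }j>n\},\qquad D_\nu(S,V)=\sum_{i\in S}\min\{1,\lambda_i^2\,\delta(u_i^\nu,V)^2\}.$$

Note that $\dim V_\nu(J)\le|J|+d$ and that $\sum_{i\in S}\delta(u_i^\nu,V)^2\le D_\nu(S,V)\le|S|$.

*Lemma 1.* (a) If $|S|\le k_\nu$, then $|S|-\dim V\le\tau^2\sum_{i\in S}\delta(u_i^\nu,V)^2$.

(b) Let $|S|\le k_\nu-h$ and $\dim V\le|S|+e$, with $e\ge0$. Then the number of $i\notin S$ with $\delta(u_i^\nu,V)\le1/(2\tau)$ is $\lesssim e+D_\nu(S,V)$.

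(c) Under the assumptions of (b), every set $S'$ satisfies $|S'\setminus S|\lesssim e+D_\nu(S,V)+D_\nu(S',V)$.

*Proof.* Let $U$ contain the columns $u_i^\nu$, $i\in S$, and let $R$ project onto $V^\perp$. The projector $UU^+$ has rank $|S|$, and $U^+$ has operator norm at most $\tau$. Therefore $|S|-\dim V\le\|RUU^+\|^2\le\tau^2\|RU\|^2$, which is (a).

Let $I$ consist of at most $h$ of the indices counted in (b). Applying (a) to $S\cup I$ gives $|I|-e\le\tau^2D_\nu(S,V)+|I|/4$. All these indices are covered by $\lceil n/h\rceil$ such sets, which proves (b). Every other index in $S'\setminus S$ contributes at least $1/(4\tau^2)$ to $D_\nu(S',V)$, which proves (c).

The next lemma is a quantitative form of the first step in Kruskal's proof. Removing components by projection is a standard device in this context; see Rhodes (2010).

*Lemma 2.* For every mode $\nu$ and every $J$ of size $\rho_\nu$ there is a set $S=S_\nu(J)$ of size $\rho_\nu$ such that

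$$D_\nu(S^c,V_\nu(J^c))\lesssim\Delta,\qquad D_\mu(S,V_\mu(J))\lesssim\Delta\quad(\mu\ne\nu).$$

*Proof.* We may assume $d\le h/2$, because otherwise $n\lesssim\Delta$ and any $S$ will do. Take $\nu=3$ and write $\rho=\rho_3$. Let $R_2$ and $R_3$ project onto $V_2(J)^\perp$ and $V_3(J^c)^\perp$. Every $t_j$ is annihilated by one of these projectors, so

$$\Big\|\sum_i\lambda_i\,u_i^1\otimes R_2u_i^2\otimes R_3u_i^3\Big\|\le\|E\|. \tag{8}$$

Put $w_i=\lambda_i\|R_3u_i^3\|$. For this proof only, number the true components so that $w_1\ge\dots\ge w_n$, and let $S=\{1,\dots,\rho\}$.

Let $R$ project onto the orthogonal complement of $V_2(J)+\operatorname{span}\{u_i^2:i>k_1\}$. Applying $R$ in the second mode of (8) and using (6) gives

$$\sum_{i\le k_1}w_i^2\|Ru_i^2\|^2\le\tau^2\|E\|^2.$$

Let $a\le\rho+h$. By (7) we have $a\le k_1$, and the set $\{1,\dots,a\}\cup\{k_1+1,\dots,n\}$ has at most $\rho_3+\rho_1\le k_2$ elements. Lemma 1(a), applied to this set, yields

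$$\tau^2\sum_{i\le a}\|Ru_i^2\|^2\ge\max\{0,a-\rho-d\}.$$

Since the $w_i$ are nonincreasing, summation by parts gives $\sum_{\rho+d<i\le\rho+h}w_i^2\le\tau^4\|E\|^2$. This sum has at least $h/2$ terms, so

$$\sum_{i>\rho+d}w_i^2\le(2n/h)\,\tau^4\|E\|^2. \tag{9}$$

The $d$ remaining indices of $S^c$ contribute at most $d$ to $D_3(S^c,V_3(J^c))$. This proves the first assertion.

By (6) and (9), the terms with $i>\rho+d$ in (8) have a sum of norm $\lesssim\|E\|$. Applying (6) to the other $\rho+d\le k_1$ terms gives

$$\sum_{i\in S}\lambda_i^2\|R_2u_i^2\|^2\|R_3u_i^3\|^2\lesssim\|E\|^2.$$

Lemma 1(b), applied to $S^c$ and $V_3(J^c)$, shows that $\|R_3u_i^3\|>1/(2\tau)$ for all but $\lesssim\Delta$ indices in $S$. Hence $D_2(S,V_2(J))\lesssim\Delta$. Interchanging the first two modes leaves $S$ unchanged and gives $D_1(S,V_1(J))\lesssim\Delta$.

## Matching Fitted Components With True Components

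Lemma 2 matches sets of fitted components with sets of true components. To pass to single components one would like to intersect subspaces, as in Kruskal's permutation lemma. Under degeneracy this is unreliable, because different sets $J$ may span almost the same subspace.

We use instead the stability of the Erdős–Ko–Rado theorem on intersecting families. The spectral argument for that theorem is due to Lovász (1979). Its combination with the theorem of Friedgut, Kalai and Naor (2002) follows Friedgut (2008) and Das and Tran (2016). Two published facts are needed.

Let $J$ be a uniformly random subset of size $\rho\le n/2$, and put $p=\rho/n$ and $\gamma=p/(1-p)$. A function of $J$ is called affine if it is a linear combination of the indicators $1[j\in J]$; the constants are among these functions.

First, consider the operator that averages a function over all sets of size $\rho$ disjoint from $J$. It is self-adjoint, with eigenvalues

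$$(-1)^l\prod_{a=0}^{l-1}\frac{\rho-a}{n-\rho-a},\qquad l=0,\dots,\rho,$$

where $l=0$ belongs to the constants and $l=1$ to the affine functions of mean zero (Lovász, 1979). These two eigenvalues are $1$ and $-\gamma$. All others are at least $-\gamma^3$.

Second, there are absolute constants $c_1,C_1>0$ with the following property (Filmus, 2016, Theorem 3.1 and the remark following it). Let $\rho\ge2$, and let a zero-one function have mean squared distance $\varepsilon<c_1p^2$ from an affine function. Then it differs with probability at most $C_1\varepsilon$ from one of the functions $0$, $1$, $1[j\in J]$, $1[j\notin J]$.

From now until Theorem 1, order the modes so that $k_3\ge k_1\ge k_2$, and write $\rho=\rho_3$ and $S(J)=S_3(J)$. By (7), $h\le\rho\le(n+1)/3$. In particular, $p\le1/2$ and $1/p\lesssim1$.

*Lemma 3.* There is a permutation $\pi$ of $[n]$ such that $\mathbb E\,|S(J)\,\triangle\,\pi^{-1}(J)|\lesssim\Delta$, where $\triangle$ is the symmetric difference.

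*Proof.* We first show that

$$|S(J)\cap S(J')|\lesssim\Delta\quad\text{for disjoint $J,J'$ of size $\rho$}. \tag{10}$$

Since $\rho\le\rho_2\le n-\rho$, there is a set $K$ of size $\rho_2$ that contains $J$ and avoids $J'$. We have $V_1(J)\subset V_1(K)$, so Lemmas 2 and 1(c) give $|S(J)\setminus S_2(K)|\lesssim\Delta$. Likewise, $V_2(J')\subset V_2(K^c)$ gives $|S(J')\setminus S_2(K)^c|\lesssim\Delta$. The size requirements of Lemma 1(c) hold by (7). These two bounds imply (10).

Next, define $g_i(J)=1[i\in S(J)]$. Let $\bar g_i$ be its mean and $\varepsilon_i$ its mean squared distance from the affine functions. For a uniformly random disjoint pair $J,J'$, the eigenvalues above give

$$\mathbb E\,g_i(J)g_i(J')\ge\bar g_i^2-\gamma(\bar g_i-\bar g_i^2-\varepsilon_i)-\gamma^3\varepsilon_i=(1+\gamma)\bar g_i(\bar g_i-p)+\gamma(1-\gamma^2)\varepsilon_i.$$

Because $\sum\bar g_i=\rho=np$, we have $\sum\bar g_i(\bar g_i-p)=\sum(\bar g_i-p)^2$. If $\rho=1$, then every $\varepsilon_i$ is zero. If $\rho\ge2$, then $n\ge5$, $p\le2/5$ and $\gamma\le2/3$. In both cases, summing over $i$ and using (10) gives

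$$\sum_i\eta_i\lesssim\Delta,\qquad\eta_i\equiv(\bar g_i-p)^2+\varepsilon_i.$$

Suppose that $\eta_i<c_2p^2$, for a sufficiently small absolute constant $c_2$. If $\rho\ge2$, the theorem of Filmus applies. The approximating function has a mean at distance less than $p/2$ from $p$, so it must be $1[j\in J]$ for some $j$. If $\rho=1$, the integer $n\bar g_i$ equals one, and $g_i$ itself has this form. In either case put $\varphi(i)=j$. For all other $i$ we have $1\lesssim\eta_i$, and $\varphi(i)$ may be chosen arbitrarily. Summing the probabilities of disagreement, we obtain

$$\mathbb E\,|S(J)\,\triangle\,\varphi^{-1}(J)|\lesssim\Delta. \tag{11}$$

It remains to show that $n-|\varphi([n])|\lesssim\Delta$, since changing that many values turns $\varphi$ into a permutation. If $n=2$ and $\varphi$ is constant, the left side of (11) is one, which settles this case.

Let $n\ge3$ and put $b=k_1-\rho$. By (7), $b\ge\rho_2\ge h$. Also $b\ge2$, because $\rho_2=1$ forces $k_1=n$ and $\rho=1$. Lemma 2 and (11) give

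$$\mathbb E\sum_{i:\,\varphi(i)\in J}\delta(u_i^1,V_1(J))^2\lesssim\Delta.$$

For fixed $j$, the set $J\cup\{j\}$ contains a set that is uniformly distributed among the $\rho$-sets containing $j$: keep $J$ if $j\in J$, and otherwise exchange a random element of $J$ for $j$. Therefore, at the cost of a factor $1/p$,

$$\mathbb E\sum_{i=1}^n\delta\big(u_i^1,V_1(J\cup\{\varphi(i)\})\big)^2\lesssim\Delta.$$

Fix a set $I$ with $|I|\le b$. Apply Lemma 1(a) to $S(J)\cup I$ and $V_1(J\cup\varphi(I))$, and take expectations. This gives

$$\mathbb E\,|I\setminus S(J)|-\mathbb E\,|\varphi(I)\setminus J|\lesssim\Delta.$$

The second expectation is $(1-p)|\varphi(I)|$. By (11), the first differs from $(1-p)|I|$ by $\lesssim\Delta$. Thus $|I|-|\varphi(I)|\lesssim\Delta$.

Finally, choose one representative in each nonempty fiber of $\varphi$. Divide the other $n-|\varphi([n])|$ indices into $\lesssim1$ groups of size at most $\lfloor b/2\rfloor$. A group together with the representatives of its members is a set $I$ as above, and $|I|-|\varphi(I)|$ is the size of the group. Adding over the groups completes the proof.

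## Isolating Single Components

Renumber $t_1,\dots,t_n$ so that $\pi$ is the identity. For most $i$ we shall construct linear maps that remove every fitted component except $t_i$, and nearly remove every true component except $z_i$.

*Lemma 4.* There are numbers $e_i\ge0$ with $\sum e_i\lesssim\Delta$ and the following property. If $e_i<1$, then for every mode $\xi$ there is a linear map $L$ from arrays to vectors, of operator norm at most one, such that $Lt_i$ is a multiple of $v_i^\xi$,

$$Lz_i=\alpha\lambda_iu_i^\xi\ \text{ with }\ (2\tau)^{-4}\le\alpha\le1,\qquad\text{and}\qquad\|L(z_i-t_i)\|^2\lesssim e_i.$$

*Proof.* Fix $\xi$. We claim that the two modes $\nu\ne\xi$ can be given sizes $\ell_\nu$, adding up to $n$, such that $h\le\ell_\nu\le k_\nu-h$ and

$$\mathbb E\,D_\nu(J,V_\nu(J))\lesssim\Delta\quad\text{for uniformly random $J$ of size $\ell_\nu$}. \tag{12}$$

By Lemmas 2 and 3, (12) holds with size $\rho$ in modes 1 and 2, and with size $n-\rho$ in mode 3. This settles $\xi=1$ and $\xi=2$. For $\xi=3$ take $\ell_1=\rho_2$ and $\ell_2=n-\rho_2$, both of which are at least $\rho$. Then $D_\nu(J,V_\nu(J))$ is at most $\ell_\nu/\rho$ times the average of $D_\nu(J_0,V_\nu(J_0))$ over the $\rho$-subsets $J_0$ of $J$, so (12) holds again. The bounds on the sizes follow from (7).

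Given $\nu\ne\xi$ and $J$ of size $\ell_\nu$, write $D=D_\nu(J,V_\nu(J))$. Enlarge $V_\nu(J)$ to a subspace $W$ by adding every $u_l^\nu$ with $l\in J$ and $\lambda_l\delta(u_l^\nu,V_\nu(J))>1$. Then

$$\dim W\le|J|+d+D,\qquad\sum_{l\in J}\lambda_l^2\,\delta(u_l^\nu,W)^2\le D. \tag{13}$$

Let $R$ project onto $W^\perp$. For $i\notin J$ put $y=Ru_i^\nu$ and

$$e_\nu(i,J)=1\big[\|y\|\le1/(2\tau)\big]+\sum_{l\in J}\lambda_l^2|y^*u_l^\nu|^2+\|y^*E\|^2,$$

where $y^*E$ is the matrix obtained by contracting mode $\nu$ of $E$ with $y^*$.

Sum these three terms over $i\notin J$. The first sum is $\lesssim d+D$, by (13) and Lemma 1(b). The other two are at most $\Gamma^2D$ and $\Gamma^2\|E\|^2$, because $R$ does not depend on $i$ and $\|U_\nu^*Rx\|\le\Gamma\|Rx\|$ for every $x$. The event $i\notin J$ has probability at least $h/n$. Hence (12) gives

$$\sum_i\mathbb E\,[\,e_\nu(i,J)\mid i\notin J\,]\lesssim\Delta. \tag{14}$$

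Now fix $i$, and let $\mu,\nu$ be the modes other than $\xi$. Draw $J$ uniformly among the $\ell_\mu$-sets avoiding $i$. Form $J'$ from $J^c$ by replacing $i$ with a random element of $J$. By symmetry, $J'$ is uniform among the $\ell_\nu$-sets avoiding $i$, and $J\cup J'=[n]\setminus\{i\}$. Select an outcome for which $e_\mu(i,J)+e_\nu(i,J')$ does not exceed its expectation. Let $e_i$ be the sum of the selected values over the three choices of $\xi$. Then $\sum e_i\lesssim\Delta$ by (14).

Suppose $e_i<1$, and let $y,y'$ be the two selected vectors for mode $\xi$. Their norms lie between $1/(2\tau)$ and one. Let $L$ contract modes $\mu$ and $\nu$ with $y^*$ and $y'^*$. Then $Lt_i$ and $Lz_i$ have the stated forms, with $\alpha=\|y\|^2\|y'\|^2$. Moreover, $Lt_j=0$ for every $j\ne i$, including $j>n$. It follows that

$$L(z_i-t_i)=LE-\sum_{l\ne i}\lambda_l\,(y^*u_l^\mu)(y'^*u_l^\nu)\,u_l^\xi.$$

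The first term has squared norm at most $e_i$. The second has squared norm at most $\Gamma^2e_i$, because every $l\ne i$ belongs to $J$ or to $J'$. This completes the proof.

*Lemma 5.* Let $z=\lambda u^1\otimes u^2\otimes u^3$, with $\lambda>0$ and unit vectors $u^\nu$, and let $t=v^1\otimes v^2\otimes v^3$. Let $L$ be linear, of operator norm at most one, with $\|Lz\|\ge\alpha\lambda>0$. Suppose that $\varepsilon\le\alpha\lambda/6$, that $\|L(z-t)\|\le\varepsilon$, and that $\lambda\,\delta(u^\nu,\operatorname{span}v^\nu)\le\varepsilon$ for $\nu=1,2,3$. Then $\|z-t\|\le11\varepsilon/\alpha$.

*Proof.* Obtain $z'$ from $z$ by projecting each $u^\nu$ onto $\operatorname{span}v^\nu$. Then $\|z'\|\le\lambda$, $\|z-z'\|\le3\varepsilon$ and $\|Lz'\|\ge\alpha\lambda/2$. In particular $z'\ne0$, so $t=\omega z'$ for a scalar $\omega$. From $|\omega-1|\,\alpha\lambda/2\le\|L(t-z')\|\le4\varepsilon$ we get $\|t-z'\|\le8\varepsilon/\alpha$. Since $\alpha\le1$, the result follows.

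*Theorem 1.* There is an absolute constant $c$ with the following property. Let $Z$ satisfy (3) and (4), let $T$ be any sum of $r\ge n$ arrays $t_j$ of rank at most one, and let $0<\theta\le\min\lambda_i$. Then (5) holds after a renumbering of the $t_j$.

*Proof.* Rescale to $\theta=1$ and use the numbering above. If $e_i<1$, Lemma 4 gives $\lambda_i\,\delta(u_i^\xi,\operatorname{span}v_i^\xi)\lesssim\sqrt{e_i}$ in all three modes. If $e_i<\Gamma^{-c'}$ for a sufficiently large absolute constant $c'$, then Lemma 5 applies with any one of the three maps $L$, and gives $\|z_i-t_i\|^2\lesssim e_i$. For all other $i$ we have $1\lesssim e_i$. Therefore

$$\sum_i\min\{1,\|z_i-t_i\|^2\}\lesssim\sum_ie_i\lesssim\Delta,$$

which is (5).

Theorem 1 may be read as two statements. At most $\Gamma^c(\|Z-T\|^2/\theta^2+r-n)$ true components are missed by more than $\theta$. The squared errors of all other components add up to no more than the right side of (5). The case $T=Z$, $r=n$ is Kruskal's theorem, which has not been used in the proof.

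## Arrays With Few Slabs

If $Z$ has only $m$ frontal slabs, then $\kappa\le k_3\le m$, and $\Gamma$ grows with $n/m$. Some such growth is necessary. For any nonzero vector $x$ and any scalar $\omega$,

$$Z=\sum_{i=1}^n\lambda_i(u_i^1+\omega x)\otimes u_i^2\otimes u_i^3-\omega\,x\otimes\sum_{i=1}^n\lambda_i\,u_i^2\otimes u_i^3. \tag{15}$$

Let $U_1$ and $U_2$ have orthonormal columns, and let $\lambda_i=1$. The last sum in (15) is a nonzero matrix of rank at most $m$, so it is a sum of $m$ nonzero matrices of rank one. Thus (15) is a perfect fit with $n+m$ components, *all* of which diverge as $\omega\to\infty$. If $n>m$, applying (15) to $n-m$ of the true components gives the same collapse with $r=n$ and $\|Z-T\|^2=m$.

For any $2\le k\le n$ there is a matrix $U_3$ that satisfies (3) with $k_3=k$ and $\tau=2$ and has only $m=O(k\log(2n/k))$ rows (Baraniuk, Davenport, DeVore, & Wakin, 2008). Here $\kappa=k$. Consequently the factor in (5) must be at least of order $(n/\kappa)/\log(2n/\kappa)$, and a squared error of order $k\log(2n/k)$ can destroy all components.

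The next theorem shows that this is, up to the logarithm, the smallest error at which collapse can occur. Its constants do not involve $n/k$.

*Theorem 2.* There is an absolute constant $c_0$ with the following property. Let (3) hold with $k_1=k_2=n$ and $k_3=k\ge2$, and let $1\le\lambda_i\le\tau$ for all $i$. Let $T$ have $r\ge n$ components, and put $\Delta=\|Z-T\|^2+r-n$. If $\Delta\le(2\tau)^{-c_0}k$, then all but at most $(2\tau)^{c_0}\Delta$ of the $z_i$ lie within distance $1/\tau$ of distinct fitted components.

*Proof.* In this proof $\lesssim$ hides only powers of $2\tau$. Apply invertible linear maps in the first two modes that make the vectors $\lambda_iu_i^1$ orthonormal and the vectors $u_i^2$ orthonormal. This can be done while changing norms of arrays by a factor of at most $\tau^3$ in either direction. We may therefore assume that $\lambda_i=1$ and that $U_1,U_2$ have orthonormal columns, provided that we obtain accuracy $\tau^{-4}$. The $z_i$ are now orthonormal.

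Let $J$ be any set of size $k$. Let $R_1$ and $R_2$ project onto $V_1(J)^\perp$ and $V_2(J^c)^\perp$, and put $\alpha_i=\|R_1u_i^1\|^2$ and $\beta_i=\|R_2u_i^2\|^2$. Counting dimensions gives

$$\sum\alpha_i\ge n-k-d,\qquad\sum\beta_i\ge k-d. \tag{16}$$

As in (8), $\|\sum_iR_1u_i^1\otimes R_2u_i^2\otimes u_i^3\|^2\le\|E\|^2$. We expand this square. Distinct columns of $U_3$ have inner products of modulus at most $1-\tau^{-2}$, by (3). The off-diagonal elements in row $i$ of $U_1^*R_1U_1$ have a sum of squared moduli of at most $\alpha_i(1-\alpha_i)$, and similarly in the second mode. Hence

$$2\|E\|^2\ge\sum_i\Big(2\alpha_i\beta_i-(1-\tau^{-2})\big[\alpha_i(1-\alpha_i)+\beta_i(1-\beta_i)\big]\Big).$$

The identity $2\alpha\beta=(\alpha+\beta-1)^2+(\alpha+\beta-1)+\alpha(1-\alpha)+\beta(1-\beta)$ now yields

$$2\|E\|^2\ge\sum_i(\alpha_i+\beta_i-1)+\tau^{-2}\sum_i\beta_i(1-\beta_i).$$

Together with (16), this gives $\sum\beta_i(1-\beta_i)\lesssim\Delta$ and $|\sum\beta_i-k|\lesssim\Delta$. Round the $\beta_i$ to zero or one, and then adjust the number of ones to $k$. We obtain a set $S$ of size $k$ with

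$$\Big\|R_2Z-\sum_{i\in S}z_i\Big\|^2=\sum_{i\in S}(1-\beta_i)+\sum_{i\notin S}\beta_i\lesssim\Delta,$$

where $R_2$ acts on the second mode. Thus $R_2T=\sum_{j\in J}R_2t_j$ has squared distance $\lesssim\Delta$ from $\sum_{i\in S}z_i$.

Both sums have $k$ components, and Theorem 1 applies to them with $\Gamma=2\tau$. Put $\varepsilon=\tau^{-4}/50$. All but $\lesssim\Delta$ of the $j\in J$ satisfy $\|R_2t_j-z_i\|\le\varepsilon$, with distinct indices $i=i(j)$. Interchanging the first two modes shows that all but $\lesssim\Delta$ of them also satisfy $\|R_1't_j-z_{i'}\|\le\varepsilon$ for some $i'$, where $R_1'$ projects onto $V_1(J^c)^\perp$.

Consider such a $j$. Both $u_i^3$ and $u_{i'}^3$ lie within $\varepsilon$ of $\operatorname{span}v_j^3$, so $i=i'$ by (3). The two inequalities then give $\delta(u_i^\nu,\operatorname{span}v_j^\nu)\le\varepsilon$ in every mode. The first also gives $\|R_2(z_i-t_j)\|\le\varepsilon$ and $\|R_2z_i\|\ge1/2$. By Lemma 5, $\|z_i-t_j\|\le22\varepsilon$. Say that $t_j$ covers $z_i$ when this last inequality holds. No $t_j$ covers two true components. We have shown that any $k$ of $t_1,\dots,t_n$ cover at least $k-B$ true components, where $B\lesssim\Delta$.

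Suppose that $t_1,\dots,t_n$ leave $M$ true components uncovered. Select one fitted component for each covered $z_i$, so that $M$ remain unselected. Choose $J$ of size $k$ to contain $\min\{M,\lfloor k/2\rfloor\}$ unselected components, together with the selected components for whatever these cover. Removing those unselected components from $J$ does not change what $J$ covers. Hence $\min\{M,\lfloor k/2\rfloor\}\le B$. For large $c_0$ the hypothesis gives $B<\lfloor k/2\rfloor$, so $M\le B$. This completes the proof.

## Degeneracy and Asymmetry of Least Squares Solutions

Let the data be $A=Z+N$, where $Z$ satisfies (3) and (4) and $N$ is arbitrary. Let $r\ge n$ and $\lambda=\min\lambda_i$. Define $\sigma$ as the supremum of $|\langle N,G\rangle|$ over the arrays $G$ of norm one and rank at most $n+r$. Clearly $\sigma\le\|N\|$. Also, $\sigma$ is at most $\sqrt{n+r}$ times the largest singular value of any matrix unfolding of $N$. Expanding (1) gives

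$$\|T-Z\|^2\le2\sigma\|T-Z\|+f-\|N\|^2. \tag{17}$$

*Corollary 1.* Every solution with $f\le\|N\|^2$ satisfies (5) with $\|Z-T\|^2$ replaced by $4\sigma^2$. In any sequence along which $f$ tends to its infimum, the number of components whose norms tend to infinity is at most

$$r-n+\Gamma^c\,(4\sigma^2/\lambda^2+r-n).$$

*Proof.* If $f\le\|N\|^2$, then (17) gives $\|T-Z\|\le2\sigma$. The infimum of $f$ is at most $\|N\|^2$, so along the sequence $\limsup\|T-Z\|\le2\sigma$. A diverging component is eventually farther than $\lambda$ from every $z_i$. It is then either one of the $r-n$ unmatched components, or it contributes $\lambda^2$ to the left side of (5) with $\theta=\lambda$.

In particular, if $r=n$ and $\|N\|^2\le\varepsilon n\lambda^2$, then a proportion of at most $4\Gamma^c\varepsilon$ of the components can diverge.

The linear dependence on $\|N\|^2$ cannot be improved. Let $Z$ be the $n\times n\times n$ array with ones on the superdiagonal and zeros elsewhere. Form $A$ by replacing $b$ disjoint diagonal $2\times2\times2$ blocks with the array (2), its element $-1$ set to zero. Then $\|N\|^2=3b$. With $x_1,x_2$ the standard basis, the new block is the limit, as $\varepsilon\to0$, of

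$$\varepsilon^{-1}\big[(x_1+\varepsilon x_2)\otimes(x_1+\varepsilon x_2)\otimes(x_2+\varepsilon x_1)-x_1\otimes x_1\otimes x_2\big],$$

so $\inf f=0$ for $r=n$. Write $A(y)$ for the combination of the slabs of $A$ with weights $y$. We can choose $y,y'$ so that $A(y)$ is invertible and $H=A(y)^{-1}A(y')$ has $b$ Jordan blocks of order two and $n-2b$ of order one. For $T$ near $A$, the matrices $T(y)^{-1}t_j(y)$ are mutually annihilating idempotents of trace one that commute with $T(y)^{-1}T(y')$. Components that stay bounded as $T\to A$ yield, along a subsequence, such idempotents for $H$. Each of these splits off a Jordan block of order one. Hence at least $2b=\tfrac23\|N\|^2$ components are unbounded in every minimizing sequence.

Because Theorem 1 holds for complex arrays, it also shows that the positive infimum found by ten Berge et al. (1988) accumulates over independent copies of their example.

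*Corollary 2.* Let $A$ be the block diagonal $2b\times2b\times2b$ array made of $b$ copies of the KHL array. Its complex rank is $2b$, but every real solution with $r\ge2b$ components has $f+r-2b\ge2^{1-c}b$.

*Proof.* The KHL array is $z+\bar z$, where $z=\tfrac12w\otimes w\otimes\bar w$ and $w=(1,\sqrt{-1})'$. The vectors $w$ and $\bar w$ are orthogonal, $\|z\|^2=2$, and $z$ has distance one from the real arrays. Apply Theorem 1 with $Z=A$, $n=2b$, $\Gamma=2$ and $\theta=1$. Every term on the left of (5) equals one.

Finally, consider the claim of Carroll and Chang (1970) that symmetric slabs lead to proportional vectors in the first two modes. Ten Berge et al. showed that the accumulation points of a degenerate process need not have this property. For data near an Indscal model that satisfies (3) and (4), the total violation is bounded.

*Corollary 3.* In the setting of Corollary 1, let $r=n$ and $u_i^1=u_i^2$ for all $i$. Let $\phi_j$ be the angle between the lines spanned by $v_j^1$ and $v_j^2$, taken as zero if $t_j=0$. Then every solution with $f\le\|N\|^2$ satisfies

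$$\sum_{j=1}^n\sin^2\phi_j\le16\,\Gamma^c\sigma^2/\lambda^2.$$

*Proof.* Projecting mode $\nu$ onto the orthogonal complement of $v_i^\nu$ annihilates $t_i$. Hence $\delta(u_i^\nu,\operatorname{span}v_i^\nu)\le\min\{1,\|z_i-t_i\|/\lambda\}$. Since $u_i^1=u_i^2$, we have $\sin\phi_i\le2\min\{1,\|z_i-t_i\|/\lambda\}$. Now apply Corollary 1 with $\theta=\lambda$.

These results do not say that an algorithm will find a solution that fits as well as the true model. They say that, under (3) and (4), any such solution recovers all but a controlled number of the true components, whether or not the loss has a minimum.
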